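\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sb}{\overline{\mathcal S}}
\newcommand{\Cu}{C^{\mathrm u}}

\begin{document}

\title{Common Randomness from Finite Compound Sources: The $\epsilon$-Capacity with Communication and the Capacity without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe a memoryless source on finite alphabets whose distribution is an unknown member of a known set. They want to agree on common randomness (CR) with the help of one rate-limited message. For every positive communication rate and every asymptotic error probability $\epsilon\in[0,1)$, we give single-letter formulas for the largest CR rate, with and without a uniformity requirement. The set of states is arbitrary, and both observations may depend on the state. In the model of Ezzine, Wiese, Deppe and Boche (finitely many states, which affect only the receiver), our formula for uniform CR runs from their lower bound at $\epsilon=0$ to their upper bound as $\epsilon\to1$. Between the two bounds, the best agreement probability is the reciprocal of a fractional covering number. For finitely many states and vanishing error, we also determine the capacity without communication, for which only bounds were known.
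\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable on which separated terminals agree. It is used in identification, in coding against jammers and in secret key generation; see the surveys \cite{STW,survey}.

For a known finite source, G\'acs and K\"orner \cite{GK} found the CR rate that can be extracted without communication. Ahlswede and Csisz\'ar \cite{AC} found the CR capacity with one rate-limited message, and they also treated one sender with several receivers \cite[Theorem 4.2]{AC}. Strong converses were proved in \cite{LCCV,TW}. In particular, \cite[Theorem 15]{LCCV} is a strong converse for several receivers that must all succeed simultaneously. Bounds for a fixed error probability, a known source and an arbitrary channel are given in \cite{epsUCR}.

A compound source models imprecise knowledge of the statistics. Such sources were studied for secret key generation, for instance in \cite{TBS}, and for CR generation by Ezzine, Wiese, Deppe and Boche \cite{EWDB}. In the model of \cite{EWDB}, the sender observes $X$, the receiver observes $Y_s$, the state $s$ lies in a finite set, and the message has rate $R>0$. The main theorem of \cite{EWDB} bounds the capacity at vanishing error by
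\begin{equation}
\max_{U:\ \max_s I(U;X|Y_s)\le R} I(U;X)\ \le\ C_{CCR}(R)\ \le\ \min_s\ \max_{U:\ I(U;X|Y_s)\le R} I(U;X),
\label{old}
\end{equation}
where $U-X-Y_s$ is a Markov chain. The journal version \cite{journal}, as summarized in \cite[Table I]{survey}, gives a single-letter capacity formula when the terminals communicate, and single-letter bounds when they do not. We therefore claim no novelty for the tightness of the lower bound in \eqref{old}.

To our knowledge, two questions have remained open. The first is what can be achieved above the capacity. The strong converse of \cite{LCCV} does not answer it, because a compound protocol may succeed for different states on different events. The second is the value of the capacity without communication.

We answer both for finite alphabets, allowing both observations to depend on the state. Theorem \ref{main} gives the $\epsilon$-capacity for every $R>0$, every $\epsilon\in[0,1)$ and every set of states. It shows that the upper bound in \eqref{old} is also exact: it is the strong converse threshold for uniform CR. Theorem \ref{zero} gives the capacity without communication, for finitely many states and vanishing error.

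In the scheme for Theorem \ref{main}, the sender draws a random subset of the states and serves only those. Ahlswede and Wolfowitz \cite{AW} studied the analogous dependence on the error probability for compound channels, and the idea of serving different states on different events comes from that setting. Our converse starts from the classical auxiliary variable $(K,X^{i-1})$, as in \cite{AK}. We evaluate it along each sample path, which extracts a random set of served states from an arbitrary protocol.

\textit{Outline:} Section \ref{model} contains the model and the results. The two halves of Theorem \ref{main} are proved in Sections \ref{direct} and \ref{converse}, and its corollaries in Sections \ref{pc1} and \ref{pc2}. Theorem \ref{zero} is proved in Section \ref{pzero}, and Section \ref{concl} concludes. Two auxiliary lemmas are proved in the appendix.

\textit{Notation:} Logarithms are binary, $[t]^+=\max\{t,0\}$, and $\|\cdot\|_1$ is the $\ell_1$-norm. We write $D(\cdot\|\cdot)$ for relative entropy. For an input distribution $q$ and a channel $W$, the output distribution is $qW$ and the mutual information is $I(q,W)$. The uniform distribution on $\mc K$ is $\mathrm{unif}_{\mc K}$, and $\|f\|$ is the number of values of a function $f$.

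\section{System Model, Definitions and Main Results}
\label{model}
\subsection{System Model}
Let $\mc X$ and $\mc Y$ be finite. We identify a state with a distribution $s$ on $\mc X\times\mc Y$. Its marginals are $P_s$ and $Q_s$, and $s(x,y)=P_s(x)W_s(y|x)$. A compound source is a nonempty set $\mc S$ of states, with closure $\Sb$. Under $s$, the pairs $(X_i,Y_i)$ are i.i.d.\ with law $s$; probabilities and entropies are then written $\PP_s$ and $H_s$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. Both know $\mc S$, neither knows $s$, and neither has other randomness. The model of \cite{EWDB} is the case where $\mc S$ is finite and all $P_s$ are equal.

\begin{definition}
A protocol of block-length $n$ and communication rate $R\ge0$ consists of a finite set $\mc K$ and functions $\Phi,f,\Psi$ with $\|f\|\le2^{nR}$. Terminal $A$ outputs $K=\Phi(X^n)\in\mc K$ and sends $f(X^n)$. Terminal $B$ outputs $L=\Psi(Y^n,f(X^n))\in\mc K$.
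\end{definition}
For $R=0$, there is no communication at all.

\subsection{Achievable Rate and Capacity}
\begin{definition}
Let $\epsilon\in[0,1)$. A number $H$ is an $\epsilon$-achievable CR rate if there are protocols of communication rate $R$, one for each $n$, with $\log|\mc K|=O(n)$ and
\begin{equation}
\limsup_{n\to\infty}\ \sup_{s\in\mc S}\PP_s[K\ne L]\le\epsilon,\qquad
\liminf_{n\to\infty}\ \inf_{s\in\mc S}\frac1nH_s(K)\ge H.
\label{ach}
\end{equation}
It is an $\epsilon$-achievable uniform CR rate if, in addition,
\begin{equation}
\lim_{n\to\infty}\ \sup_{s\in\mc S}\big\|\PP_s[K=\cdot\,]-\mathrm{unif}_{\mc K}\big\|_1=0.
\label{unif}
\end{equation}
The suprema of these rates are denoted by $C_\epsilon(R)$ and $\Cu_\epsilon(R)$, respectively.
\end{definition}
The capacity $C_{CCR}(R)$ of \cite{EWDB} is $C_0(R)$.

\subsection{Main Results}
A \emph{test channel} is a channel $V$ from $\mc X$ to a finite set $\mc U$. If $(X,Y)\sim s$ and $U$ is obtained from $X$ through $V$, put
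\[
J(s,V)=I(U;X|Y)=I(U;X)-I(U;Y).
\]
For a set $T$ of states with $X$-marginal $P$, let
\[
G_R(P,T)=\sup\{I(P,V):\ J(s,V)\le R\ \text{ for all }s\in T\}.
\]
Thus $G_R(P,\emptyset)=H(P)$. For finite $T$, the supremum is attained with $|\mc U|\le|\mc X|+|T|$ (Lemma \ref{basic}).

Let $\mathfrak F$ be the collection of nonempty finite sets $F\subseteq\Sb$ whose members have a common $X$-marginal, denoted by $P_F$. Let $\Pi_\epsilon(F)$ be the set of distributions $\pi$ on the subsets of $F$ such that
\[
\pi\{T: s\notin T\}\le\epsilon\qquad\text{for all }s\in F.
\]

\begin{theorem}
\label{main}
For every compound source on finite alphabets, every $R>0$ and every $\epsilon\in[0,1)$,
\begin{align}
C_\epsilon(R)&=\inf_{F\in\mathfrak F}\ \max_{\pi\in\Pi_\epsilon(F)}\ \sum_{T\subseteq F}\pi(T)\,G_R(P_F,T),\label{f1}\\
\Cu_\epsilon(R)&=\inf_{F\in\mathfrak F}\ \max_{\pi\in\Pi_\epsilon(F)}\ \min_{T:\,\pi(T)>0}G_R(P_F,T).\label{f2}
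\end{align}
\end{theorem}
Passing from $F$ to a subset $F'$ cannot decrease either maximum, since $T$ can be replaced by $T\cap F'$. In the model of \cite{EWDB}, both infima are therefore attained at $F=\mc S$.

\begin{corollary}
\label{ends}
Let $R>0$. Put $\mc M=\{P_s:s\in\Sb\}$ and $\Sb_P=\{s\in\Sb:P_s=P\}$. Then
\[
C_0(R)=\Cu_0(R)=\inf_{P\in\mc M}G_R(P,\Sb_P),\qquad
\lim_{\epsilon\uparrow1}\Cu_\epsilon(R)=\inf_{s\in\Sb}G_R(P_s,\{s\}).
\]
In the model of \cite{EWDB}, $\Cu_\epsilon(R)$ equals the lower bound in \eqref{old} for $\epsilon<1/|\mc S|$ and the upper bound for $\epsilon\ge1-1/|\mc S|$. The two bounds coincide if and only if the strong converse holds, that is, $\Cu_\epsilon(R)$ does not depend on $\epsilon$.
\end{corollary}

Let $\mc F$ be a family of subsets of a finite set. Its \emph{fractional covering number} $\chi^*(\mc F)$ is the least value of $\sum_{T\in\mc F}w_T$ over weights $w_T\ge0$ with $\sum_{T\ni s}w_T\ge1$ for every element $s$. It is $\infty$ if no such weights exist.

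\begin{corollary}
\label{cover}
In the model of \cite{EWDB}, with $X$-marginal $P$ and $R>0$, let $\mc F_H=\{T\subseteq\mc S:G_R(P,T)\ge H\}$. Then, for $\epsilon\in[0,1)$,
\[
\Cu_\epsilon(R)\ge H\quad\Longleftrightarrow\quad 1-\epsilon\le\frac1{\chi^*(\mc F_H)}.
\]
Every family of subsets of $\{1,\dots,k\}$ that contains the singletons and is closed under taking subsets equals $\mc F_1$ for some such source with $k$ states and all $R\in(0,1/k)$.
\end{corollary}

\begin{remark}
\label{example}
If $\mc F_1$ consists of the independent sets of a graph, the best probability of agreeing on uniform CR of rate one is the reciprocal of the fractional chromatic number. For an explicit capacity curve, let $X$ consist of $k\ge2$ independent fair bits, of which Terminal $B$ sees the $s$-th in state $s$. For $0<R<1$ and $t=\lceil k(1-\epsilon)\rceil$, we show in Section \ref{pc2} that
\[
\Cu_\epsilon(R)=\frac{t}{t-1}R\quad(t\ge2),\qquad \Cu_\epsilon(R)=1+R\quad(t=1).
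\]
The bounds in \eqref{old} are the lowest and the highest of these $k$ levels.
\end{remark}

We now turn to $R=0$ and finite $\mc S$. A \emph{labelling} assigns a function $a_P$ on $\mathrm{supp}(P)$ to each distinct $X$-marginal $P$ of the source, and a function $b_Q$ on $\mathrm{supp}(Q)$ to each distinct $Y$-marginal $Q$. It is \emph{consistent} if, under every $s\in\mc S$, the variables $a_{P_s}(X)$ and $b_{Q_s}(Y)$ determine each other almost surely. The bijection between them may depend on $s$. Only the partitions induced by the functions matter, so there are finitely many labellings to consider.

\begin{theorem}
\label{zero}
For finite alphabets and finite $\mc S$,
\begin{equation}
C_0(0)=\Cu_0(0)=\max_{\text{consistent labellings}}\ \min_{s\in\mc S}H_s\big(a_{P_s}(X)\big).
\label{f3}
\end{equation}
\end{theorem}

\begin{remark}
Let $X$ and $N$ be independent fair bits. If the two states are $Y=X$ and $Y=1-X$, the identity maps are consistent, so $C_0(0)=1$. If they are $Y=(X,N)$ and $Y=(N,X)$, then $b_Q$ must be a function of each coordinate alone, so $C_0(0)=0$. In both examples, $C_0(R)=1$ for every $R>0$. Hence Theorem \ref{zero} cannot be obtained by letting $R\downarrow0$.
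\end{remark}

\section{Proof of the Lower Bounds in Theorem \ref{main}}
\label{direct}
We need two lemmas, both proved in the appendix. Given $P$, a state $s$ with $P_s=P$ and a distribution $q$ on $\mathrm{supp}(P)$, put
\[
\phi(q)=D(q\|P),\qquad \phi_s(q)=D(q\|P)-D(qW_s\|Q_s).
\]
These functions are continuous. For a probability measure $\mu$ on the set of such $q$, we write $\mu(\phi)=\int\phi\,d\mu$ and $\bar\mu=\int q\,d\mu(q)$.

\begin{lemma}
\label{basic}
(a) For every $\delta>0$, there is $\eta(\delta)>0$ such that, for all test channels $V$, we have $|I(P,V)-I(P',V)|\le\delta$ if $\|P-P'\|_1<\eta(\delta)$, and $|J(s,V)-J(s',V)|\le\delta$ if $\|s-s'\|_1<\eta(\delta)$.

(b) For every $V$ and $\lambda\in[0,1]$, there is a test channel $V'$ with $I(\cdot,V')=\lambda I(\cdot,V)$ and $J(\cdot,V')=\lambda J(\cdot,V)$.

(c) For finite $T$, the supremum $G_R(P,T)$ is attained with $|\mc U|\le|\mc X|+|T|$. Moreover, for every $\delta>0$ there is $\gamma>0$ such that $\mu(\phi)\le G_R(P,T)+\delta$ whenever $\|\bar\mu-P\|_1\le\gamma$ and $\mu(\phi_s)\le R+\gamma$ for all $s\in T$.
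\end{lemma}

The second lemma is a universal form of the quantization and binning scheme of \cite{AC}.
\begin{lemma}
\label{code}
Fix a test channel $V$ and numbers $r,\delta>0$ and $h\ge0$. There are protocols of communication rate $r$ with $\mc K=\{1,\dots,\lfloor2^{nh}\rfloor\}$ such that, as $n\to\infty$:

(i) $\PP_s[K\ne L]\to0$, uniformly over all $s$ with $J(s,V)\le r-\delta$;

(ii) $\|\PP_s[K=\cdot\,]-\mathrm{unif}_{\mc K}\|_1\to0$, uniformly over all $s$ with $I(P_s,V)\ge h+\delta$.
\end{lemma}

We treat \eqref{f1} and \eqref{f2} together, and let $\Gamma$ be the right-hand side in question. If $P_s$ is a point mass for some $s\in\Sb$, then $\Gamma=0$ and there is nothing to prove. By compactness, we may thus assume that $\theta=\max_{s\in\Sb}\max_xP_s(x)<1$. Fix $\delta\in(0,R/3)$, and put $\lambda=1-3\delta/R$ and $\eta=\eta(\delta)$.

\textit{Reduction to finitely many codes.} For $P\in\mc M$, choose a finite set $F_P\subseteq\Sb_P$ whose open $\eta$-balls cover $\Sb_P$. The states of $\Sb$ outside these balls form a compact set on which $P_s\ne P$. Hence there is $\rho_P\in(0,\eta/3)$ such that
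\begin{equation}
s\in\Sb,\ \ \|P_s-P\|_1\le3\rho_P\quad\Longrightarrow\quad\|s-s'\|_1<\eta\ \text{ for some }s'\in F_P.
\label{near}
\end{equation}
Finitely many of the open balls with center $P$ and radius $\rho_P$ cover the compact set $\mc M$. Denote their centers by $P^{(j)}$, their radii by $\rho_j$ and the associated finite sets by $F_j$.

Let $\pi_j\in\Pi_\epsilon(F_j)$ attain the maximum for $F_j$ in the formula under consideration. By Lemma \ref{basic}(b) and (c), for each $T\in\mathrm{supp}(\pi_j)$ there is a test channel $V_{j,T}$ with
\[
I(P^{(j)},V_{j,T})=\lambda G_R(P^{(j)},T),\qquad J(s',V_{j,T})\le R-3\delta\quad\text{for all }s'\in T.
\]
For \eqref{f1}, put $h_{j,T}=[\lambda G_R(P^{(j)},T)-2\delta]^+$. For \eqref{f2}, put $h_{j,T}=[\lambda\Gamma-2\delta]^+$, and note that in this case $G_R(P^{(j)},T)\ge\Gamma$ on $\mathrm{supp}(\pi_j)$.

\textit{The protocol.} Let $t=\lceil\sqrt n\rceil$. All $o(\cdot)$ terms below are uniform in $s\in\mc S$. Terminal $A$ takes three steps.
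\begin{enumerate}
\item It computes the type $\hat P$ of $X^t$ and selects the first $j$ with $\|\hat P-P^{(j)}\|_1\le2\rho_j$, or $j=1$ if there is none. With probability $1-o(1)$, we have $\|\hat P-P_s\|_1\le\min_i\rho_i$. Then such a $j$ exists, and
\begin{equation}
\|P_s-P^{(j)}\|_1\le3\rho_j.
\label{goodj}
\end{equation}
\item It splits the next $t$ symbols into pairs. As in \cite{vN}, each pair of distinct symbols gives a fair bit, according to their order. A pair is distinct with probability at least $1-\theta$, so $\lfloor\sqrt t\rfloor$ independent fair bits are available with probability $1-o(1)$. From them it draws $T\in\mathrm{supp}(\pi_j)$, taking a fixed element if there are too few bits. The law of $T$ given $X^t$ is within $o(1)$ of $\pi_j$.
\item On the remaining $n-2t$ symbols, it runs the protocol of Lemma \ref{code} for $V_{j,T}$, $r=R-\delta$ and $h=h_{j,T}$. It sends the resulting message together with $X^{2t}$.
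\end{enumerate}
Terminal $B$ recovers $(j,T)$ from $X^{2t}$ and uses the corresponding decoder. The number of messages is at most $|\mc X|^{2t}2^{n(R-\delta)}\le2^{nR}$ for large $n$, and $\log|\mc K|=O(n)$.

\textit{Analysis.} Fix $s\in\mc S$ and condition on a value of $X^t$ for which \eqref{goodj} holds. Take $s'\in F_j$ as in \eqref{near}. If $s'\in T$, then $J(s,V_{j,T})\le R-2\delta=r-\delta$. The last segment is independent of $X^{2t}$, so Lemma \ref{code}(i) bounds the conditional error probability by $\pi_j\{T:s'\notin T\}+o(1)$. It follows that $\PP_s[K\ne L]\le\epsilon+o(1)$.

Furthermore, \eqref{goodj} gives $I(P_s,V_{j,T})\ge\lambda G_R(P^{(j)},T)-\delta$ for every $T\in\mathrm{supp}(\pi_j)$. This is at least $h_{j,T}+\delta$ unless $h_{j,T}=0$, in which case $K$ is constant. By Lemma \ref{code}(ii), the law of $K$ given $X^{2t}$ is therefore within $o(1)$ of the uniform law on $\lfloor2^{(n-2t)h_{j,T}}\rfloor$ points. Its entropy is $nh_{j,T}-o(n)$, and so
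\[
H_s(K)\ge H_s(K|X^{2t})\ge n\min_j\sum_T\pi_j(T)h_{j,T}-o(n)\ge n(\lambda\Gamma-2\delta)-o(n).
\]
In the case of \eqref{f2}, all $h_{j,T}$ are equal, so \eqref{unif} holds as well. Letting $\delta\downarrow0$ proves both lower bounds.

\section{Proof of the Upper Bounds in Theorem \ref{main}}
\label{converse}
Consider protocols satisfying \eqref{ach}. For fixed $n$, the quantities in \eqref{ach} and \eqref{unif} are continuous in $s$, so $\mc S$ may be replaced by $\Sb$ there. Fix $F\in\mathfrak F$, write $P=P_F$, and discard the letters with $P(x)=0$. The law of $(X^n,K)$ is the same under all $s\in F$; we denote it by $\PP$, and the law of $K$ by $P_K$.

Let $q(x|k,x^{i-1})=\PP[X_i=x\,|\,K=k,X^{i-1}=x^{i-1}]$, with the value $P(x)$ if the condition has probability zero. Put $q_i=q(\cdot|K,X^{i-1})$, and let $\mu_n$ be the empirical measure of $q_1,\dots,q_n$. Fix $\delta>0$, and choose $\gamma$ so that Lemma \ref{basic}(c) holds for every $T\subseteq F$. Define
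\[
\mathbf T_n=\{s\in F:\ \mu_n(\phi_s)\le R+\gamma\}.
\]
This random set is a function of $X^n$. We first show that it contains each state with probability at least $1-\epsilon-o(1)$.

Fix $s\in F$ and put
\[
\xi_i=\log\frac{q_i(X_i)}{P(X_i)},\qquad \zeta_i=\log\frac{(q_iW_s)(Y_i)}{Q_s(Y_i)},\qquad \Sigma=\sum_{i=1}^n(\xi_i-\zeta_i).
\]
These variables are finite $\PP_s$-almost surely.

\begin{lemma}
\label{key}
$\EE_s\big[\mathbf 1\{K=L\}\,2^{\Sigma}\big]\le\|f\|$.
\end{lemma}
\begin{proof}
With the convention $0/0=0$, define
\[
\Lambda(x^n|k,y^n)=\prod_{i=1}^n\frac{q(x_i|k,x^{i-1})W_s(y_i|x_i)}{\sum_xq(x|k,x^{i-1})W_s(y_i|x)}.
\]
Summing over $x_n,x_{n-1},\dots,x_1$ in this order gives $\sum_{x^n}\Lambda(x^n|k,y^n)\le1$ for every fixed $(k,y^n)$. At each pair $(x^n,y^n)$ of positive probability,
\[
s^n(x^n,y^n)\,2^\Sigma=Q_s^n(y^n)\,\Lambda(x^n|\Phi(x^n),y^n).
\]
If $K=L$, then $\Phi(x^n)=\Psi(y^n,m)$ for some message $m$. The expectation is therefore at most
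\[
\sum_{y^n}Q_s^n(y^n)\sum_m\sum_{x^n}\Lambda(x^n|\Psi(y^n,m),y^n)\le\|f\|.\qedhere
\]
\end{proof}

Let $\mc G_i$ be the $\sigma$-field generated by $(K,X^i,Y^i)$. Since $K$ is a function of $X^n$ and the channel $W_s$ acts memorylessly, the law of $(X_i,Y_i)$ given $\mc G_{i-1}$ is $q_i(x)W_s(y|x)$. Hence
\[
\EE_s[\xi_i|\mc G_{i-1}]=\phi(q_i),\qquad \EE_s[\xi_i-\zeta_i|\mc G_{i-1}]=\phi_s(q_i).
\]
Both $q_i/P$ and $q_iW_s/Q_s$ are at most $1/\min_xP(x)$. Let $\beta$ be the supremum of $v\log^2v$ over $0<v\le1/\min_xP(x)$, which is finite. The conditional second moments of $\xi_i$ and $\zeta_i$ are averages of $v\log^2v$ at these ratios, under $P$ and $Q_s$ respectively, so they are at most $\beta$. Since martingale differences are orthogonal,
\begin{equation}
\EE\Big[\Big(\sum_{i}\xi_i-n\mu_n(\phi)\Big)^2\Big]\le\beta n,\qquad
\EE_s\big[(\Sigma-n\mu_n(\phi_s))^2\big]\le4\beta n.
\label{var}
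\end{equation}
Consequently,
\begin{align*}
\PP_s[K=L,\ s\notin\mathbf T_n]
&\le\PP_s\big[K=L,\ \Sigma\ge n(R+\gamma/2)\big]+\PP_s\big[\Sigma<n\mu_n(\phi_s)-n\gamma/2\big]\\
&\overset{(a)}{\le}2^{-n\gamma/2}+\frac{16\beta}{n\gamma^2},
\end{align*}
where $(a)$ uses Markov's inequality with Lemma \ref{key}, and Chebyshev's inequality with \eqref{var}. Thus $\PP[s\notin\mathbf T_n]\le\epsilon+o(1)$ for every $s\in F$. Along a subsequence, the law of $\mathbf T_n$ converges to some $\pi\in\Pi_\epsilon(F)$.

Next we bound the CR rate in terms of $\mathbf T_n$. For each $x$, the variables $\mathbf 1\{X_i=x\}-q_i(x)$ are bounded martingale differences. Together with the law of large numbers for $X^n$, this gives $\bar\mu_n\to P$ in probability. By Lemma \ref{basic}(c),
\begin{equation}
\PP\big[\mu_n(\phi)\le G_R(P,\mathbf T_n)+\delta\big]\to1.
\label{path}
\end{equation}
Also, $\prod_iq_i(X_i)$ is the probability of $X^n$ given $K$, which equals $P^n(X^n)/P_K(K)$. Therefore
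\begin{equation}
\sum_i\xi_i=-\log P_K(K).
\label{self}
\end{equation}
Taking expectations gives $H(K)=n\EE[\mu_n(\phi)]$. As $\phi$ is bounded, \eqref{ach} and \eqref{path} yield
\[
H\le\sum_T\pi(T)G_R(P,T)+\delta.
\]

Now assume \eqref{unif} as well. The values $k$ with $P_K(k)>2/|\mc K|$ have total probability at most $2\|P_K-\mathrm{unif}_{\mc K}\|_1=o(1)$. Moreover, $\log|\mc K|\ge H(K)\ge nH-o(n)$. By \eqref{self} and \eqref{var}, we have $\mu_n(\phi)\ge H-\delta$ with probability tending to one. Then \eqref{path} shows that $G_R(P,\mathbf T_n)\ge H-2\delta$ with probability tending to one, so
\[
H\le\min_{T:\,\pi(T)>0}G_R(P,T)+2\delta.
\]
In both cases we maximize over $\pi$, let $\delta\downarrow0$ and take the infimum over $F$. Theorem \ref{main} follows.

\section{Proof of Corollary \ref{ends}}
\label{pc1}
Fix $\delta>0$. Let $T$ and $T'$ be sets of states with $X$-marginal $P$, and suppose that each member of $T$ is at distance less than $\eta(\delta)$ from a member of $T'$. Lemma \ref{basic}(a) and (b) give
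\begin{equation}
G_R(P,T)\ge\frac{R}{R+\delta}\,G_R(P,T').
\label{scale}
\end{equation}
The only element of $\Pi_0(F)$ is the point mass at $F$, so $C_0(R)=\Cu_0(R)=\inf_FG_R(P_F,F)$. For $F\subseteq\Sb_P$, we have $G_R(P,F)\ge G_R(P,\Sb_P)$. Conversely, \eqref{scale} applies with $T=\Sb_P$ and a finite net $T'\subseteq\Sb_P$. Letting $\delta\downarrow0$ gives the first formula.

For $F=\{s\}$, every $\pi\in\Pi_\epsilon(F)$ gives positive mass to $\{s\}$. Hence $\Cu_\epsilon(R)\le G_R(P_s,\{s\})$ for all $s\in\Sb$. For the opposite direction, partition $\Sb$ into $N$ cells of diameter less than $\eta(\delta)$. Given $F$, let $\pi$ be uniform on the nonempty intersections of $F$ with the cells. Then $\pi\in\Pi_{1-1/N}(F)$, and \eqref{scale} with $T'$ a singleton gives
\[
\Cu_{1-1/N}(R)\ge\frac R{R+\delta}\inf_{s\in\Sb}G_R(P_s,\{s\}).
\]
Since $\Cu_\epsilon(R)$ is non-decreasing in $\epsilon$, the second formula follows.

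In the model of \cite{EWDB}, the two formulas are the two bounds in \eqref{old}. If $\epsilon<1/|\mc S|$, the union bound forces $\pi(\mc S)>0$ for every $\pi\in\Pi_\epsilon(\mc S)$. If $\epsilon\ge1-1/|\mc S|$, the uniform distribution on the singletons lies in $\Pi_\epsilon(\mc S)$. The remaining claims now follow from \eqref{f2}.

\section{Proof of Corollary \ref{cover}}
\label{pc2}
By \eqref{f2}, $\Cu_\epsilon(R)\ge H$ holds exactly when some distribution on $\mc F_H$ covers each state with probability at least $1-\epsilon$. Dividing such a distribution by $1-\epsilon$ gives a fractional cover of weight $1/(1-\epsilon)$. Conversely, normalizing an optimal fractional cover gives a distribution that covers each state with probability at least $1/\chi^*(\mc F_H)$. This proves the equivalence.

Let $X=(B_1,\dots,B_m)$ consist of independent fair bits. In state $s$, let $Y$ be $X$ with the coordinates in a set $E_s$ erased. For a test channel, put $\alpha_i=1-H(B_i|U,B^{i-1})\in[0,1]$. The chain rule gives $I(U;X)=\sum_i\alpha_i$ and
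\[
I(U;X|Y)=\sum_{i\in E_s}\big(1-H(B_i|U,B^{i-1},Y)\big)\ge\sum_{i\in E_s}\alpha_i.
\]
Equality holds if $U$ reveals each $B_i$ independently with probability $\alpha_i$. Thus
\begin{equation}
G_R(P,T)=\max\Big\{\sum_i\alpha_i:\ \alpha\in[0,1]^m,\ \sum_{i\in E_s}\alpha_i\le R\ \text{ for all }s\in T\Big\}.
\label{lp}
\end{equation}
Let $\mc F$ be a family as in the statement, with nonempty members $T_1,\dots,T_m$, and put $E_s=\{i:s\notin T_i\}$. The $k$ states are distinct because $\mc F$ contains the singletons. If $T\in\mc F$, then $T\subseteq T_i$ for some $i$, and the $i$-th unit vector shows that $G_R(P,T)\ge1$. If $T\notin\mc F$, then no $T_i$ contains $T$, so the sets $E_s$ with $s\in T$ cover all coordinates. Hence $G_R(P,T)\le kR<1$. This gives $\mc F_1=\mc F$ and proves the corollary.

The source of Remark \ref{example} is equivalent to the case $m=k$ and $E_s=\{1,\dots,k\}\setminus\{s\}$. For $|T|=1$, \eqref{lp} equals $1+R$. For $|T|=t\ge2$, adding the constraints gives $(t-1)\sum_i\alpha_i\le tR$. This is attained by $\alpha_i=R/(t-1)$ on $T$ and $\alpha_i=0$ elsewhere. Any $\pi\in\Pi_\epsilon(\mc S)$ has mean set size at least $k(1-\epsilon)$, so its support contains a set of size at least $\lceil k(1-\epsilon)\rceil$. The uniform distribution on the sets of exactly this size lies in $\Pi_\epsilon(\mc S)$, and the formula in the remark follows.

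\section{Proof of Theorem \ref{zero}}
\label{pzero}
\subsection{Lower Bound}
We use a standard random labelling bound. Let $p_i\ge0$ be finitely many masses with sum $p\le1$, and give each index $i$ an independent uniform label $\ell(i)\in\mc K$. The mass that receives a given label has mean $p/|\mc K|$ and variance at most $\max_ip_i/|\mc K|$. Hence
\begin{equation}
\EE\sum_{k\in\mc K}\Big|\sum_{i:\,\ell(i)=k}p_i-\frac p{|\mc K|}\Big|\le\sqrt{|\mc K|\max_ip_i}.
\label{hash}
\end{equation}

We may assume that the right-hand side of \eqref{f3} is positive. Take an optimal consistent labelling, with all values in one finite set $\mc Z$, and take $h,\delta>0$ with $h+\delta<\min_sH_s(a_{P_s}(X))$. Under $s$, put $A_i=a_{P_s}(X_i)$ and $B_i=b_{Q_s}(Y_i)$. By consistency, there is a permutation $\sigma_s$ of $\mc Z$ with $B_i=\sigma_s(A_i)$ for all $i$. So $A^n$ and $B^n$ lie in the same orbit of $\mc Z^n$ under the permutations of $\mc Z$. (Such an orbit is a pattern in the sense of \cite{OSZ}.)

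Restrict the law of $A^n$ to the sequences of probability at most $2^{-n(h+\delta)}$. By the law of large numbers, this removes mass $o(1)$. Each orbit then has mass at most $|\mc Z|!\,2^{-n(h+\delta)}$. Apply \eqref{hash} to the orbits with $|\mc K|=\lfloor2^{nh}\rfloor$, and sum over the finitely many states. We obtain one map $\ell$ from orbits to $\mc K$ whose output is asymptotically uniform under every state.

Each terminal identifies its own marginal from the type of its observation. This succeeds with probability tending to one, since there are finitely many candidates. It then applies the corresponding function $a_P$ or $b_Q$, extended arbitrarily outside the support, and outputs the label $\ell$ of the resulting orbit. Conditions \eqref{ach} and \eqref{unif} hold with $\epsilon=0$ and $H=h$. Hence $\Cu_0(0)$ is at least the right-hand side of \eqref{f3}.

\subsection{Upper Bound}
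The \emph{common part} of a pair $(A,B)$ of finite random variables is the connected component that contains the edge $(A,B)$ in the bipartite graph of pairs with positive probability. It is a function of $A$ and also a function of $B$. The next lemma is a conditional form of the G\'acs--K\"orner theorem \cite{GK}; we include a proof.

\begin{lemma}
\label{gk}
Let $(A_i,B_i)$ be i.i.d.\ finite pairs with common parts $Z_i$. For each $n$, let $K$ be a finite random variable jointly distributed with them. If $H(K|A^n)=o(n)$ and $H(K|B^n)=o(n)$, then $H(K|Z^n)=o(n)$.
\end{lemma}
\begin{proof}
Write $O_i=(A_i,B_i)$, and let $\omega$ be its law. For a distribution $q$ on $\mathrm{supp}(\omega)$ and $E\in\{A,B,Z\}$, put $\kappa_E(q)=D(q\|\omega)-D(q_E\|\omega_E)$, where the subscript denotes the induced law of $E$. This function is continuous and non-negative. It vanishes exactly when $q/\omega$ is a function of $E$.

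If $\kappa_A(q)=\kappa_B(q)=0$, then $q/\omega$ is constant on connected components, so $\kappa_Z(q)=0$. By compactness, for every $\delta>0$ there is $M<\infty$ with $\kappa_Z\le\delta+M(\kappa_A+\kappa_B)$. Averaging this over the conditional laws of $O_i$ given $U_i=(K,O^{i-1},Z_{i+1}^n)$ gives
\begin{equation}
I(U_i;O_i|Z_i)\le\delta+M\big[I(U_i;O_i|A_i)+I(U_i;O_i|B_i)\big].
\label{single}
\end{equation}
By the chain rule and the independence of the pairs, $\sum_iI(U_i;O_i|Z_i)=I(K;O^n|Z^n)$ and
\[
\sum_iI(U_i;O_i|A_i)\le\sum_iI(K,O^{i-1},A_{i+1}^n;O_i|A_i)=I(K;O^n|A^n)=o(n).
\]
The same holds with $B$ in place of $A$. Summing \eqref{single} gives $I(K;O^n|Z^n)\le n\delta+o(n)$. Since $H(K|O^n)\le H(K|A^n)=o(n)$ and $\delta$ is arbitrary, the lemma follows.
\end{proof}

Consider protocols without communication that satisfy \eqref{ach} with $\epsilon=0$. Call a function $a$ on $\mathrm{supp}(P)$ \emph{sufficient at $P$} if
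\[
H\big(K\,\big|\,a(X_1),\dots,a(X_n)\big)=o(n)\qquad\text{for }X^n\sim P^n.
\]
Define sufficiency at a $Y$-marginal $Q$ in the same way, with $L$ and $Y^n$. This makes sense because $L$ is a function of $Y^n$ alone. The identity maps are sufficient. For each marginal of the source, choose a sufficient function $a_P$ or $b_Q$ with the smallest number of values.

We claim that this labelling is consistent. Fix $s$, put $A=a_{P_s}(X)$ and $B=b_{Q_s}(Y)$, and let $Z$ be their common part under $s$. By Fano's inequality, $H_s(K|L)$ and $H_s(L|K)$ are $o(n)$. Hence
\[
H_s(K|B^n)\le H_s(K|L)+H_s(L|B^n)=o(n).
\]
Also $H_s(K|A^n)=o(n)$. Lemma \ref{gk} gives $H_s(K|Z^n)=o(n)$, and therefore $H_s(L|Z^n)=o(n)$. So $Z$ is sufficient at $P_s$ when viewed as a function of $X$, and sufficient at $Q_s$ when viewed as a function of $Y$. By minimality, the maps $A\mapsto Z$ and $B\mapsto Z$ are both injective. Thus $A$ and $B$ determine each other, as claimed.

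For every $s$, we now have
\[
H_s(K)\le H_s(A^n)+H_s(K|A^n)=nH_s(a_{P_s}(X))+o(n).
\]
So $C_0(0)$ is at most the right-hand side of \eqref{f3}. Since $\Cu_0(0)\le C_0(0)$, Theorem \ref{zero} is proved.

\section{Conclusion}
\label{concl}
For compound sources on finite alphabets and positive communication rates, we determined the CR capacity and the uniform CR capacity at every error probability $\epsilon\in[0,1)$. An optimal sender serves a random set of states, and the two bounds of \cite{EWDB} are the endpoints of the resulting curve for uniform CR. For finitely many states and vanishing error, we also determined the capacity without communication. Our results do not cover the case without communication when the error is positive or the state set is infinite.

\appendix
\subsection{Proof of Lemma \ref{basic}}
(a) Suppose that $(X,Z)$ and $(X',Z')$ have laws at total variation distance $\tau$. Couple them so that they differ with probability $\tau$, and let $E$ be the indicator of this event. Conditioning on $E$ lowers each of $H(X|Z)$ and $H(X'|Z')$ by at most the binary entropy $h_2(\tau)$. Moreover, $H(X|Z,E)$ and $H(X'|Z',E)$ differ by at most $\tau\log|\mc X|$. Hence
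\[
|H(X|Z)-H(X'|Z')|\le h_2(\tau)+\tau\log|\mc X|,
\]
whatever the alphabet of $Z$. Apply this to each term of $I(P,V)=H(X)-H(X|U)$ and $J(s,V)=H(X|Y)-H(X|Y,U)$.

(b) Replace the output of $V$ by an erasure symbol, independently with probability $1-\lambda$.

(c) Given a test channel, let $\mu$ be the law of the posterior $P_{X|U}(\cdot|U)$. Then $\bar\mu=P$, $\mu(\phi)=I(P,V)$ and $\mu(\phi_s)=J(s,V)$. By Bayes' rule, every finitely supported $\mu$ with $\bar\mu=P$ arises in this way.

The support lemma \cite[Lemma 15.4]{CK} states that the integrals of $m$ continuous functions on a probability simplex, under any probability measure, are reproduced by a probability measure with at most $m$ atoms. Apply it to $\phi$, the $\phi_s$ and all but one of the coordinates of $q$. It shows that $G_R(P,T)$ is the supremum of $\mu(\phi)$ over all $\mu$ with $\bar\mu=P$ and $\mu(\phi_s)\le R$ for $s\in T$, and that $|\mc X|+|T|$ atoms suffice. This set of measures is weakly compact, so the supremum is attained.

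If the last claim failed, a weak limit point of counterexamples with $\gamma\to0$ would belong to this set and satisfy $\mu(\phi)\ge G_R(P,T)+\delta$. This is impossible.

\subsection{Proof of Lemma \ref{code}}
We use the following consequence of the estimates for type classes in \cite[Chapter 2]{CK}. Fix one sequence and draw a second one uniformly from a type class. A given joint type with the right marginals and with mutual information $I$ then occurs with probability $2^{-nI+O(\log n)}$. The implied constant depends only on the alphabets.

For each type $\tau$ of length $n$ on $\mc X$, fix a joint type $\tilde\tau$ on $\mc X\times\mc U$ with first marginal $\tau$ and $\|\tilde\tau-\tau\times V\|_1\le|\mc X||\mc U|/n$. Let $I_\tau$ be its mutual information. Draw $\lceil2^{n(I_\tau+\delta/4)}\rceil$ words $u_{\tau,i}$ uniformly from the type class of its second marginal. Give each index $(\tau,i)$ a uniform bin number in $\{1,\dots,\lfloor2^{nr}\rfloor\}$ and a uniform label in $\mc K$. All these choices are independent.

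If $x^n$ has type $\tau$, Terminal $A$ selects the first index $(\tau,i)$ such that $(x^n,u_{\tau,i})$ has joint type $\tilde\tau$. It sends the bin number and outputs the label. Say that an index $(\tau',i')$ \emph{passes} for $y^n$ if the empirical mutual information of $(u_{\tau',i'},y^n)$ is at least $I_{\tau'}-r+\delta/2$. If exactly one index in the received bin passes, Terminal $B$ outputs its label. Otherwise it outputs $1$.

The random code has three properties.
\begin{enumerate}
\item The probability that some $x^n$ has no index is at most $|\mc X|^n\exp(-2^{n\delta/4-O(\log n)})$, which tends to zero.
\item For fixed $y^n$, the expected number of passing indices is at most $2^{n(r-\delta/4)+O(\log n)}$. Call $(x^n,y^n)$ \emph{confusable} if $x^n$ has an index and another index in the same bin passes. The bin numbers are independent of the words, so this has probability at most $2^{-n\delta/4+O(\log n)}$. Let $\Theta_1$ be the sum, over all joint type classes in $\mc X^n\times\mc Y^n$, of the fraction of confusable pairs in the class. Then $\EE\Theta_1\to0$.
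\item Condition on words for which every $x^n$ has an index. Each index $(\tau,i)$ is selected by a fraction at most $2^{-nI_\tau+O(\log n)}$ of the type class of $\tau$. Let $\Theta_2$ be the sum, over all $\tau$ with $I_\tau\ge h+\delta/2$, of the $\ell_1$-distance between $\mathrm{unif}_{\mc K}$ and the law of $K$ when $X^n$ is uniform on that class. By \eqref{hash}, the conditional expectation of $\Theta_2$ is at most $2^{-n\delta/4+O(\log n)}$.
\end{enumerate}
By Markov's inequality, we can fix codes such that, for large $n$, every $x^n$ has an index, and such that $\Theta_1+\Theta_2\to0$.

Given $X^n$, the selected word is fixed and the $Y_i$ are independent with laws $W_s(\cdot|X_i)$. Apply Chebyshev's inequality to the type of $X^n$, and then conditionally on $X^n$. It shows that the joint type of the selected word, $X^n$ and $Y^n$ converges in probability to $V(u|x)s(x,y)$, uniformly in $s$.

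If $J(s,V)\le r-\delta$, the selected index therefore passes with probability $1-o(1)$. Since $s^n$ is constant on joint type classes, a confusable pair occurs with probability at most $\Theta_1$. This proves (i).

If $I(P_s,V)\ge h+\delta$, the type $\tau$ of $X^n$ satisfies $I_\tau\ge h+\delta/2$ with probability $1-o(1)$, uniformly in $s$. The law of $K$ is then within $\Theta_2+o(1)$ of $\mathrm{unif}_{\mc K}$. This proves (ii).

\begin{thebibliography}{99}
\bibitem{STW} M. Sudan, H. Tyagi, and S. Watanabe, ``Communication for generating correlation: A unifying survey,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, pp. 5--37, 2020.
\bibitem{survey} R. Ezzine, M. Wiese, W. Labidi, C. Deppe, and H. Boche, ``Common randomness: A key enabler of trustworthy 6G communication systems,'' arXiv:2609.18574, 2026.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, no. 2, pp. 149--162, 1973.
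\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. II. CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 1, pp. 225--240, 1998.
\bibitem{LCCV} J. Liu, T. A. Courtade, P. Cuff, and S. Verd\'u, ``Smoothing Brascamp-Lieb inequalities and strong converses for common randomness generation,'' arXiv:1602.02216, 2016.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{epsUCR} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``A lower and upper bound on the epsilon-uniform common randomness capacity,'' arXiv:2305.05524, 2023.
\bibitem{TBS} N. Tavangaran, H. Boche, and R. F. Schaefer, ``Secret-key generation using compound sources and one-way public communication,'' arXiv:1601.07513, 2016.
\bibitem{EWDB} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Common randomness generation from finite compound sources,'' arXiv:2401.14323, 2024.
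\bibitem{journal} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Common randomness generation from finite compound sources aided by one-way communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 10, pp. 7715--7734, 2025.
\bibitem{AW} R. Ahlswede and J. Wolfowitz, ``The structure of capacity functions for compound channels,'' in \emph{Probability and Information Theory}, Lecture Notes in Mathematics, vol. 89. Springer, 1969, pp. 12--54.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 6, pp. 629--637, 1975.
\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.
\bibitem{OSZ} A. Orlitsky, N. P. Santhanam, and J. Zhang, ``Universal compression of memoryless sources over unknown alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 7, pp. 1469--1481, 2004.
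\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
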